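# A Simpler Proof of the Unified CMI Bound for Generalization Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Frey, Kuijper and Zhu recently bounded the expected generalization error by a conditional mutual information (CMI) in a partitioned leave-$m$-out setting. Their bound has a general form and an explicit form for bounded loss differences. The known routes to the explicit form combine a change of measure with a martingale bound for sampling without replacement. We give a proof that needs neither. We list the smaller side of the train–test split in random order, apply the chain rule for relative entropy, and bound each term by Pinsker's inequality. By symmetry, each term sees a known multiple of the same generalization gap. The resulting constant is never larger than the original one, and is strictly smaller when each block has at least two training and two test samples. The general form follows from one application of Jensen's inequality.

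## I. Introduction

A learning algorithm is judged by its loss on fresh data, but it observes only its loss on the training data. Information-theoretic bounds control the difference by measuring how much the output reveals about the input. The first such bounds used the mutual information (MI) between the hypothesis and the training set [1], [2], and were later refined to individual samples [3]. Steinke and Zakynthinou [4] drew the training set from a larger supersample and measured only the information about the selection. Individual-sample [5] and leave-one-out [6], [7] versions of their CMI bound followed.

Lu et al. [8] placed many of these results in one family, indexed by the number $m$ of held-out samples and the number $k$ of blocks. Their main result is the individually partitioned conditional individual mutual information (IPCIMI) bound. Its general form [8, Theorem 6] contains an unevaluated cumulant generating function (CGF). Its explicit form [8, Theorem 7] depends only on the CMI and the sample sizes. Nearly all the work lies in the explicit form, because the training indices in a block are drawn without replacement.

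This paper proves both forms in full. Its contributions are the following.

- We prove the explicit form directly, with an improved constant (Theorem 2). The only information-theoretic tools are the chain rule and Pinsker's inequality on finite sets. No martingale, exponential moment or optimization over a parameter appears.
- We prove the general form in one display. This part is the usual change of measure, shortened by working with the posterior of the split. The new idea is in the explicit form.
- We recover the CGF estimate and the MI limit of [8] (Corollaries 1 and 2), and extend the explicit form to unbounded losses (Theorem 3).

Section II fixes the setting. Section III states the bound and reviews the existing proofs. Section IV presents the new argument, Section V extends it, and Section VI concludes. The complete proof of the IPCIMI bound is in Appendices II-A to II-C.

## II. Preliminaries

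### A. Notations

We write $[N]=\{1,\dots,N\}$. Logarithms are natural, and $D(\cdot\|\cdot)$ is the Kullback–Leibler divergence. The disintegrated mutual information is
$$I^z(X;Y)=D(P_{XY|Z=z}\,\|\,P_{X|Z=z}\otimes P_{Y|Z=z}),$$
so that $I(X;Y|Z)=\mathbb E[I^Z(X;Y)]$. For $x\in\mathbb R^N$ and nonempty $A\subseteq[N]$, let
$$\bar x_A=\frac1{|A|}\sum_{j\in A}x_j,\qquad A^c=[N]\setminus A,\qquad \operatorname{osc}(x)=\max_jx_j-\min_jx_j .$$

### B. Problem Formulation

A possibly randomized algorithm maps i.i.d. samples $Z_1,\dots,Z_n\sim\mu$ to a hypothesis $W\in\mathcal W$. For a loss $\ell\ge0$ and a fresh sample $Z\sim\mu$, the expected generalization error is
$$\overline{\mathrm{gen}}=\mathbb E[\ell(W,Z)]-\frac1n\sum_{j=1}^n\mathbb E[\ell(W,Z_j)].$$
As usual, both terms are understood to be finite.

Let $m\ge1$, and let $k$ divide both $n$ and $m$. Throughout,
$$a=\frac nk,\qquad b=\frac mk,\qquad N=a+b,\qquad s=\min(a,b),\qquad t=\max(a,b).$$
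Let $\pi$ be the uniform distribution on the $a$-element subsets of $[N]$.

**Definition 1** (Partitioned Leave-$m$-Out Setting [8])**.** Take $k$ blocks $\hat Z^{(1)},\dots,\hat Z^{(k)}$ of $N$ samples each, all i.i.d. from $\mu$. Independently, draw i.i.d. subsets $U^{(1)},\dots,U^{(k)}\sim\pi$. The hypothesis $W$ is obtained by running the algorithm on the $n$ samples $\hat Z^{(i)}_j$ with $j\in U^{(i)}$, listed by index.

The algorithm need not be invariant under permutations of its input. Define the test–train gap of a vector $x$, the loss vector of block $i$, and the gap of block $i$ by
$$e_x(u)=\bar x_{u^c}-\bar x_u,\qquad \Lambda^{(i)}=\big(\ell(W,\hat Z^{(i)}_j)\big)_{j\in[N]},\qquad \mathcal E^{(i)}=e_{\Lambda^{(i)}}(U^{(i)}).$$
The decoupled gap is $\tilde{\mathcal E}^{(i)}=e_{\Lambda^{(i)}}(\tilde U)$, where $\tilde U\sim\pi$ is independent of everything else. Its conditional CGF is
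$$\psi_i(\lambda)=\log\mathbb E\Big[\exp\Big(\lambda\big(\tilde{\mathcal E}^{(i)}-\mathbb E[\tilde{\mathcal E}^{(i)}|\hat Z^{(i)}]\big)\Big)\,\Big|\,\hat Z^{(i)}\Big].$$

## III. Review of Related Results

### A. The Unified CMI Bound

**Theorem 1** (IPCIMI Bound [8, Theorems 6 and 7])**.** *In the setting of Definition 1,*
$$
\begin{aligned}
\overline{\mathrm{gen}}&\le\frac1k\sum_{i=1}^k\mathbb E\left[\inf_{\lambda>0}\frac{I^{\hat Z^{(i)}}(W;U^{(i)})+\psi_i(\lambda)}{\lambda}\right]\\
&\le\frac1k\sum_{i=1}^k\inf_{\lambda>0}\frac{I(W;U^{(i)}|\hat Z^{(i)})+\mathbb E[\psi_i(\lambda)]}{\lambda}.
\end{aligned}\tag{1}
$$
*If $|\ell(w,z)-\ell(w,z')|\le\Delta$ for all $w,z,z'$, then*
$$\overline{\mathrm{gen}}\le\frac1k\sum_{i=1}^k\sqrt{\frac{\Delta^2\,C^k_{n,m}\,k(n+m)}{2nm}\,I(W;U^{(i)}|\hat Z^{(i)})},\tag{2}$$
*where, in our notation,*
$$C^k_{n,m}=\begin{cases}\dfrac Nt,&s=1,\\[2mm] \dfrac N{N-1}\cdot\dfrac t{t-1},&s\ge2.\end{cases}$$

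### B. Existing Proofs

In [8], the bound (1) comes from the Donsker–Varadhan formula. To deduce (2), the authors construct a Doob martingale and compute its increments by counting subsets. They bound the ranges of the increments, iterate a conditional Hoeffding lemma, and optimize over $\lambda$ [8, Lemma 2 and Appendix II-C]. Tang and Liu [9, Theorem 1] had earlier obtained a bound of the same shape for transductive learning, also by a change of measure and a Doob martingale.

The shortest earlier route that we know replaces the subset counting by Serfling's normalized martingale [10]. Compact accounts are [11, Section 2] and, for binary populations, [12, Lemma 4]. For $\operatorname{osc}(x)\le\Delta$, this martingale gives
$$\log\mathbb E_{\pi}\big[\exp(\lambda e_x)\big]\le\frac{\lambda^2\Delta^2v}8,\qquad v=\frac{N^2}{s^2}\sum_{r=t+1}^N\frac1{(r-1)^2}.\tag{3}$$
One still has to verify the martingale, bound its exponential moments, change the measure and optimize. We use (3) only for comparison.

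## IV. A Direct Proof of the Unified CMI Bound

### A. The Main Argument

Once $W$ and a block are known, the loss vector of that block is fixed. Only the split remains random, and its posterior is a distribution on a finite set. It is therefore enough to compare an arbitrary distribution on splits with $\pi$. Put
$$\kappa=\sum_{r=t+1}^N\Big(\frac tr\Big)^2.$$

**Lemma 1.** *Let $q$ be a distribution on the $a$-element subsets of $[N]$, and let $x\in\mathbb R^N$ satisfy $\operatorname{osc}(x)\le\Delta$. Then*
$$2\kappa\,\big(\mathbb E_{U\sim q}[e_x(U)]\big)^2\le\Delta^2\,D(q\|\pi).$$

The proof is in Appendix II-A. The idea is to delete the smaller side of the split from $[N]$ in random order. When $r$ indices remain, a fraction $t/r$ of them lie on the larger side. On average, the next deleted value therefore differs from the mean of the remaining values by exactly $t/r$ times the gap. Pinsker's inequality turns each difference into a lower bound on a divergence, and the chain rule adds these bounds.

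Applying the lemma to the posterior gives the explicit form.

**Theorem 2** (Explicit IPCIMI Bound)**.** *In the setting of Definition 1, suppose that $|\ell(w,z)-\ell(w,z')|\le\Delta$ for all $w,z,z'$. Then*
$$|\overline{\mathrm{gen}}|\le\frac1k\sum_{i=1}^k\sqrt{\frac{\Delta^2}{2\kappa}\,I(W;U^{(i)}|\hat Z^{(i)})}.\tag{4}$$
*In particular, (2) holds, even with $C^k_{n,m}$ replaced by $1+k/\max(n,m)$. This number equals $C^k_{n,m}$ if $s=1$ and is strictly smaller if $s\ge2$.*

Theorem 2 is proved in Appendix II-B, and (1) is proved in Appendix II-C. Together they establish Theorem 1.

**Remark 1.** Combining the chain rule with Pinsker's inequality is Marton's method [13]. Transport–entropy inequalities for uniformly random subsets were studied by Samson [14], and transport arguments were applied to generalization in [15]. Averaging over orderings is used in Barber's martingale proof for exchangeable sums [16]. What we add is the observation that, after random ordering, each term of the chain rule separately controls the whole gap. This is identity (6) below, and it makes both a coupling and a martingale unnecessary.

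### B. Special Cases

When $s=1$, we have $\kappa=(t/N)^2$. With $\Delta=1$, the bound (4) is then

- the individual-sample CMI bound of [5] for $(m,k)=(n,n)$;
- the leave-one-out bound of [6], [7] for $(m,k)=(1,1)$;
- the leave-one-fold-out bound of [8, Corollary 3] for $k=m$.

Our proof bypasses the CGF estimate [8, Lemma 2], but it also implies that estimate, by the duality of Bobkov and Götze [17].

**Corollary 1** (CGF Bound)**.** *Under the assumptions of Theorem 2, for every $\lambda\in\mathbb R$,*
$$\psi_i(\lambda)\le\frac{\lambda^2\Delta^2}{8\kappa}\le\frac{\lambda^2\Delta^2C^k_{n,m}\,k(n+m)}{8nm}.$$

The passage to MI bounds as $m\to\infty$ [8, Lemma 3 and Corollary 1] is also short. Let $Z^{(i)}$ be the tuple of training samples from block $i$.

**Corollary 2** (MI Limit)**.** *Under the assumptions of Theorem 2,*
$$|\overline{\mathrm{gen}}|\le\frac1k\sum_{i=1}^k\sqrt{\frac{\Delta^2k}{2n}\,I(W;Z^{(i)})}.$$
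*Moreover, whenever $\mathcal W$ is finite,*
$$0\le I(W;Z^{(i)})-I(W;U^{(i)}|\hat Z^{(i)})\le\frac{|\mathcal W|\,n^2}{k(n+m)}.$$

The choices $k=1$ and $k=n$ give the bounded-loss versions of the bounds in [2] and [3]. Both corollaries are proved in Appendix II-D.

### C. Comparison with the Existing Proofs

The table lists the steps of the three proofs of (2).

| Step | Proof in [8] | Via Serfling's martingale | This paper |
|---|---|---|---|
| Passing to the CMI | Donsker–Varadhan formula | Donsker–Varadhan formula | Definition of the CMI |
| Dependence between draws | Doob martingale, subset counting | Normalized martingale, increment formula | Identity (6) |
| One draw | Conditional Hoeffding lemma | Conditional Hoeffding lemma | Pinsker's inequality |
| Combining draws | Iterated exponential moments | Iterated exponential moments | Chain rule |
| Free parameter | Optimize $\lambda$ | Optimize $\lambda$ | None |

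Each proof ends with an elementary estimate of a sum of inverse squares. Pinsker's inequality and the chain rule are the entropy counterparts of the steps beside them. The saving is in the other three rows.

Nothing is lost in the constant. The Serfling route gives (4) with $v$ in place of $1/\kappa$. By the Cauchy–Schwarz inequality,
$$\kappa v\ge\frac{t^2N^2}{s^2}\left(\sum_{r=t+1}^N\frac1{r(r-1)}\right)^2=1,$$
with strict inequality for $s\ge2$. For example, when $a=b=2$, the coefficient of $\Delta^2I/2$ under the square root is $8/3$ in (2), $13/9$ from (3), and $36/25$ in (4).

## V. Extensions

Lemma 1 is applied to one realized loss vector at a time, so only the range of that vector matters. The posterior may also be taken given the losses alone. Second-moment assumptions and loss-based information measures both appear for paired supersamples in [4], and [8, Section VI] uses the latter in the present setting.

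**Theorem 3** (Loss-Based Bound for Unbounded Losses)**.** *In the setting of Definition 1, suppose that $\sigma_i^2:=\mathbb E[\operatorname{osc}(\Lambda^{(i)})^2]<\infty$ for each $i$. Then*
$$|\overline{\mathrm{gen}}|\le\frac1k\sum_{i=1}^k\sqrt{\frac{\sigma_i^2}{2\kappa}\,I(\Lambda^{(i)};U^{(i)})}\le\frac1k\sum_{i=1}^k\sqrt{\frac{\sigma_i^2}{2\kappa}\,I(W;U^{(i)}|\hat Z^{(i)})}.$$

The proof is in Appendix III. The assumption holds, for instance, for Gaussian mean estimation with quadratic loss [8, Example 2], where (2) does not apply.

## VI. Conclusions

The explicit IPCIMI bound follows from the chain rule and Pinsker's inequality once the smaller side of the split is listed in random order. The argument covers all admissible $(n,m,k)$ at once, improves the constant, and extends to losses whose range over a block has a finite second moment. We do not claim that $\kappa$ is optimal.

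## Appendix I. Prerequisite Lemmas

All distributions in this appendix are on finite sets.

**Lemma 2** (Chain Rule [18, Theorem 2.5.3])**.** *For two laws $P,P'$ of a sequence $(X_1,\dots,X_s)$,*
$$D(P\|P')=\sum_{j=1}^s\mathbb E_P\Big[D\big(P_{X_j|X_1,\dots,X_{j-1}}\,\big\|\,P'_{X_j|X_1,\dots,X_{j-1}}\big)\Big].$$

**Lemma 3** (Pinsker's Inequality [18, Lemma 11.6.1])**.** *We have $\|p-p'\|_1^2\le2D(p\|p')$. Consequently, if $f$ takes values in an interval of length $\Delta$, then*
$$2\big(\mathbb E_p[f]-\mathbb E_{p'}[f]\big)^2\le\Delta^2D(p\|p').$$

For the consequence, subtract the midpoint of the interval from $f$ to get $|\mathbb E_p[f]-\mathbb E_{p'}[f]|\le\frac\Delta2\|p-p'\|_1$.

## Appendix II. Proofs in Section IV

### A. Proof of Lemma 1

Draw $U\sim q$. Let $V=U$ if $a\le b$ and $V=U^c$ otherwise, so that $|V|=s$ and $|V^c|=t$. List $V$ in uniformly random order as $J_N,J_{N-1},\dots,J_{t+1}$, and delete these indices from $[N]$ in that order. Just before $J_r$ is deleted, the $r$ remaining indices form the set
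$$R_r=[N]\setminus\{J_N,\dots,J_{r+1}\}=V^c\cup\{J_r,\dots,J_{t+1}\}.$$
Let $p_r$ be the conditional law of $J_r$ given $J_N,\dots,J_{r+1}$.

A list determines its split $u$ and has probability $q(u)/s!$. If $U$ were drawn from $\pi$, that probability would be $\pi(u)/s!$. The divergence between the two laws of the list is thus $D(q\|\pi)$. Under $\pi$ all lists are equally likely, so $J_r$ is conditionally uniform on $R_r$. Lemma 2, followed by Lemma 3 and the inequality $\mathbb E[Y^2]\ge(\mathbb E[Y])^2$, gives
$$\Delta^2D(q\|\pi)=\Delta^2\sum_{r=t+1}^N\mathbb E\big[D(p_r\|\mathrm{Unif}(R_r))\big]\ge2\sum_{r=t+1}^N\big(\mathbb E[x_{J_r}-\bar x_{R_r}]\big)^2.\tag{5}$$

Given $V$, every entry of the list is uniform on $V$. Hence
$$\mathbb E[x_{J_r}-\bar x_{R_r}\mid V]=\bar x_V-\frac{t\,\bar x_{V^c}+(r-t)\,\bar x_V}{r}=\frac tr\,(\bar x_V-\bar x_{V^c}).\tag{6}$$
Up to a deterministic sign, $\bar x_V-\bar x_{V^c}$ is $e_x(U)$. Substituting (6) into (5) proves the lemma. ∎

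### B. Proof of Theorem 2

Given all the splits, the selected samples are i.i.d. from $\mu$, and each held-out sample has law $\mu$ and is independent of $W$. Therefore, for any loss,
$$\overline{\mathrm{gen}}=\frac1k\sum_{i=1}^k\mathbb E[\mathcal E^{(i)}].\tag{7}$$

Fix a block and drop the index $i$. Let $Q(u)=\mathbb P(U=u\mid W,\hat Z)$ be the posterior of the split. Since $U\sim\pi$ is independent of $\hat Z$, we have $I(W;U|\hat Z)=\mathbb E[D(Q\|\pi)]$. The vector $\Lambda$ is a function of $(W,\hat Z)$, so Lemma 1 with $q=Q$ and $x=\Lambda$ gives
$$2\kappa\,(\mathbb E[\mathcal E])^2\le2\kappa\,\mathbb E\Big[\big(\mathbb E[\mathcal E\mid W,\hat Z]\big)^2\Big]\le\Delta^2\,\mathbb E[D(Q\|\pi)]=\Delta^2I(W;U|\hat Z).$$
Together with (7), this proves (4).

It remains to compare constants. For $r\ge t+1$ we have $\frac{r-1}r\ge\frac t{t+1}$, and so
$$\kappa\ge\frac t{t+1}\sum_{r=t+1}^N\frac{t^2}{r(r-1)}=\frac t{t+1}\cdot\frac{st}N=\frac1{1+1/t}\cdot\frac{nm}{k(n+m)}.\tag{8}$$
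Thus (2) holds with the constant $1+1/t=1+k/\max(n,m)$. If $s=1$, this equals $N/t=C^k_{n,m}$. If $s\ge2$, then $1+1/t<t/(t-1)<C^k_{n,m}$. ∎

### C. Proof of (1)

Fix a block, drop the index $i$, and let $Q$ be as above. Each index belongs to $\tilde U$ with probability $a/N$, so $\bar\Lambda_{\tilde U}$ and $\bar\Lambda_{\tilde U^c}$ both have mean $\bar\Lambda_{[N]}$ given $(W,\hat Z)$. The centering term in $\psi$ therefore vanishes. Also, $I^{\hat Z}(W;U)=\mathbb E[\log(Q(U)/\pi(U))\mid\hat Z]$. By Jensen's inequality,
$$
\begin{aligned}
\lambda\,\mathbb E[\mathcal E\mid\hat Z]-I^{\hat Z}(W;U)&\le\log\mathbb E\left[\frac{\pi(U)}{Q(U)}\exp\big(\lambda e_\Lambda(U)\big)\,\middle|\,\hat Z\right]\\
&=\log\mathbb E\Bigg[\sum_{u:\,Q(u)>0}\pi(u)\exp\big(\lambda e_\Lambda(u)\big)\,\Bigg|\,\hat Z\Bigg]\le\psi(\lambda).
\end{aligned}
$$
Solve for $\mathbb E[\mathcal E\mid\hat Z]$, take the infimum over $\lambda>0$, average, and use (7). This gives the first inequality in (1). The infimum is measurable because $\psi$ is nondecreasing on $[0,\infty)$, so rational $\lambda$ suffice. The second inequality is $\mathbb E\inf\le\inf\mathbb E$. ∎

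### D. Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* The case $\Delta=0$ is trivial. Otherwise, fix $x$ with $\operatorname{osc}(x)\le\Delta$. Let $q(u)\propto\pi(u)\exp(\lambda e_x(u))$ and $y=\mathbb E_q[e_x]$. By Lemma 1,
$$\log\mathbb E_\pi\big[\exp(\lambda e_x)\big]=\lambda y-D(q\|\pi)\le\lambda y-\frac{2\kappa y^2}{\Delta^2}\le\frac{\lambda^2\Delta^2}{8\kappa}.$$
Set $x=\Lambda^{(i)}$, exponentiate, and average given $\hat Z^{(i)}$ to obtain the first inequality. The second follows from (8) and $1+1/t\le C^k_{n,m}$. ∎

*Proof of Corollary 2.* The tuple $Z^{(i)}$ is a function of $(\hat Z^{(i)},U^{(i)})$, and $W$ is conditionally independent of this pair given $Z^{(i)}$. As observed in [8], it follows that
$$I(W;Z^{(i)})=I(W;\hat Z^{(i)})+I(W;U^{(i)}|\hat Z^{(i)}).\tag{9}$$
We may therefore replace the CMI in (4) by $I(W;Z^{(i)})$, which does not depend on $m$. As $m\to\infty$ through multiples of $k$, we have $\kappa\to a=n/k$. This proves the first claim.

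For the second claim we use the classical overlap estimate for U-statistics [19]. Let $p_w=\mathbb P(W=w)$ and $g_w(Z^{(i)})=\mathbb P(W=w\mid Z^{(i)})$. Writing $\hat Z^{(i)}_u$ for the subtuple indexed by $u$, we have
$$G_w:=\mathbb P(W=w\mid\hat Z^{(i)})=\sum_u\pi(u)\,g_w(\hat Z^{(i)}_u).$$
For disjoint $u,u'$, the variables $g_w(\hat Z^{(i)}_u)$ and $g_w(\hat Z^{(i)}_{u'})$ are independent. For any $u,u'$, their covariance is at most $\mathbb E[g_w(Z^{(i)})^2]\le p_w$. Two independent draws from $\pi$ have expected overlap $a^2/N$, so they intersect with probability at most $a^2/N$. Hence $\operatorname{Var}(G_w)\le p_wa^2/N$. Using $\log y\le y-1$,
$$I(W;\hat Z^{(i)})=\sum_{w:\,p_w>0}\mathbb E\Big[G_w\log\frac{G_w}{p_w}\Big]\le\sum_{w:\,p_w>0}\frac{\operatorname{Var}(G_w)}{p_w}\le\frac{|\mathcal W|\,a^2}N.$$
The claim follows from (9), since $a^2/N=n^2/(k(n+m))$. ∎

## Appendix III. Proofs in Section V

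*Proof of Theorem 3.* Fix a block, drop the index $i$, and let $Q'(u)=\mathbb P(U=u\mid\Lambda)$. Then $\mathbb E[D(Q'\|\pi)]=I(\Lambda;U)$. Apply Lemma 1 with $q=Q'$, $x=\Lambda$ and $\Delta=\operatorname{osc}(\Lambda)$, and then the Cauchy–Schwarz inequality:
$$|\mathbb E[\mathcal E]|\le\mathbb E\left[\operatorname{osc}(\Lambda)\sqrt{\frac{D(Q'\|\pi)}{2\kappa}}\right]\le\sqrt{\frac{\sigma^2}{2\kappa}\,I(\Lambda;U)}.$$
Now use (7). For the second inequality, data processing and the independence of $U$ and $\hat Z$ give $I(\Lambda;U)\le I(W,\hat Z;U)=I(W;U|\hat Z)$. ∎
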